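\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Exact efficient codes: discrete percepts for estimation,\\ continuous percepts for discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of efficient coding commonly bound the integral of the square root of the Fisher information, and then select the encoding that optimizes a small-noise approximation to the observer's loss. We study the problem without this approximation, over all the encodings that satisfy the bound. At every capacity, the Bayesian mean takes finitely many values if the encoding is optimal for estimation, whereas its distribution has no atom if the encoding is optimal for discrimination. The discreteness survives the small-noise limit: for smooth priors on an interval, the number of values grows exactly in proportion to the bound. The usual power-law solution of the estimation problem is not optimal, even asymptotically. The least attainable squared error is $c_*$ times the error predicted by the power law, where $c_*$ does not depend on the prior and $0.69<c_*<0.763$. Finally, the relation between the bias and the derivative of the variance has an exact form in estimation tasks, valid at any level of noise. Categorical perception thus follows from the standard constraint and the estimation task alone.
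\end{abstract}

\section{Introduction}

In normative models of perception, a stimulus gives rise to a noisy internal representation, from which the observer forms an estimate by Bayesian inference. The representation is assumed to be the best one that limited resources allow. A widely used description of this limit is a bound on $\int\sqrt{I(x)}\D x$, where $I(x)$ is the Fisher information about the stimulus $x$ \cite{Ganguli,Wei15,Wei16,Wang}. When the observer's loss is approximated by a functional of $I$, the best allocation of Fisher information is a power of the prior \cite{Wang,Morais}. These power laws underlie current accounts of perceptual biases and of their relation to variability \cite{Wei17,Hahn}.

Prat-Carrabin and Woodford \cite{PW} pointed out that encoding and decoding should serve the same objective. They singled out two tasks in which the Bayesian mean is the optimal decoder: estimation with squared-error loss, and discrimination with proportional rewards. They found that the two tasks call for different powers of the prior, and produce biases of opposite signs. As in the other studies just cited, the loss is approximated first and optimized afterwards. This leaves open what the optimal observer does at a finite capacity. It also leaves open whether the power law becomes optimal as the capacity grows, since the approximation need not be uniform over the admissible encodings.

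Here we optimize the losses themselves. We find that the two tasks produce percepts of different kinds: finitely many categories in estimation, and a continuum in discrimination. We then examine the estimation task at large capacities. The power law correctly describes how capacity is shared between regions of the stimulus space, but its error exceeds the optimum by more than 31\%. Within each region, the optimal percepts remain discrete on the scale of the errors themselves. We state the results and outline the arguments in the main text; complete proofs are in the Supplementary Materials.

\section{Efficient coding without the small-noise approximation}\label{sec:model}

\subsection{The encoding constraint}

The stimulus, $X$, has a finite variance and a density, $f$, that is positive on an open interval $\X$ and zero elsewhere. (We reserve $\pi$ for the number.) An \emph{encoding} specifies, for each $x\in\X$, the distribution $P_x$ of a representation $r$, which may take values in any measurable space. The \emph{length} of the encoding is
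\begin{equation}
\Len=\sup_{x_0<\dots<x_n}\sum_{i=1}^n d(P_{x_{i-1}},P_{x_i}),
\qquad\text{where}\quad d(P,P')=2\arccos\int\sqrt{\D P\D P'} .
\end{equation}
If the encoding is continuously differentiable in quadratic mean, then $\Len=\int\sqrt{I(x)}\D x$. The constraint
\begin{equation}\label{eq:constraint}
\Len\le\sqrt K
\end{equation}
is therefore the one adopted in Ref.~\cite{PW}, and we call $K>0$ the capacity. The definition also allows abrupt transitions, as limits of steep ones. This ensures that optima exist, and it does not lower the infimum of the squared error (Section~\ref{sec:est}).

\subsection{The two tasks}

The \emph{percept} is the Bayesian mean, $\hat x=\E[X|r]$. We denote its bias by $b(x)$, its variance by $v(x)$, and its mean squared error by $V(x)=v(x)+b^2(x)$. In the \emph{estimation} task, the encoding minimizes $\E(\hat x-X)^2$ under Eq.~(\ref{eq:constraint}); let $D(K)$ be the minimum. In the \emph{discrimination} task, two independent stimuli are encoded independently, and the observer receives the one that she picks \cite{Netzer,PW}. The encoding then maximizes $\E\max(\hat x_0,\hat x_1)$.

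In the small-noise treatment of estimation, one minimizes $\int f/I$ instead. The solution and its predicted error are
\begin{equation}\label{eq:power}
I_0(x)=\frac{K f^{2/3}(x)}{Z^2}\quad\text{and}\quad\frac{Z^3}{K},
\qquad\text{where } Z=\int f^{1/3}(x)\D x .
\end{equation}
An example shows that this misses better encodings. Let the prior be uniform on $(0,1)$, so that $Z=1$. Take $n$ conditionally independent binary neurons, and let the firing probability $p$ of the $i$th one rise from 0 to 1 across a narrow window around $i/(n+1)$. Each window contributes $\int_0^1\D p/\sqrt{p(1-p)}=\pi$ to the length, so $K=\pi^2n^2$. As the windows shrink, the error tends to $1/(12(n+1)^2)$, which is less than $0.823/K$. Yet $\int f/I$ is infinite for this encoding.

\section{Percepts under the optimal encodings}

\begin{theorem}\label{th:dichotomy}
For every prior as above and every $K>0$, both tasks have optimal encodings.
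\begin{enumerate}
\item[(a)] Under every encoding that is optimal for estimation, the percept almost surely belongs to a finite set.
\item[(b)] Under every encoding that is optimal for discrimination, each value of the percept has probability zero.
\end{enumerate}
\end{theorem}

In particular, no encoding is optimal for both tasks. Part (a) includes unbounded priors, such as the Gaussian. It concerns the values of the percept: the probabilities of these values may still vary gradually with the stimulus.

To see why the tasks differ, consider splitting one value of the percept into two nearby values. The gain in squared error is of second order in their separation. In a comparison, however, the split breaks ties in the right direction, and the gain is of first order. This leads to part (b). For part (a), we show that the values in use are zeros of an entire function, and that they lie in a bounded set.

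For estimation, the approximation predicts that $b=-v'/2$ \cite{PW}, an instance of Wei and Stocker's law \cite{Wei17}. The relation becomes exact when the variance is replaced by the mean squared error.

\begin{theorem}\label{th:law}
Under every encoding that is optimal for estimation, at any capacity, $V$ is locally Lipschitz (after a change at countably many stimuli), and for almost every $x$
\begin{equation}\label{eq:law}
b(x)=-\frac12\,\frac{\mathrm d}{\mathrm dx}\big[v(x)+b^2(x)\big].
\end{equation}
\end{theorem}

Equation~(\ref{eq:law}) involves neither the prior nor the capacity. It follows from an envelope argument \cite{Milgrom}, once one knows that each stimulus is assigned the best of the distributions $P_{x'}$.

\section{Behavior of the optimal estimator at large capacities}

For an interval $U\subset\X$, let $\Len_U$ be the length of the encoding restricted to $U$, and let $Z_U=\int_Uf^{1/3}$.

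\begin{theorem}\label{th:constant}
There is a constant $c_*$, with $0.69<c_*<0.763$, such that the following holds. Let $f$ be continuous on $\X$, with a finite moment of some order greater than 2. Then
\begin{equation}
\lim_{K\to\infty}K D(K)=c_*Z^3 .
\end{equation}
Moreover, for any encodings optimal for estimation, and any compact interval $U\subset\X$ of positive length,
\begin{equation}\label{eq:local}
\frac{\Len_U}{\sqrt K}\to\frac{Z_U}{Z},\qquad
K\int_UVf\to c_*Z^2Z_U,\qquad
\liminf_{K\to\infty}\ \operatorname*{ess\,sup}_{U}\frac{b^2}{V}\ge1-c_* .
\end{equation}
\end{theorem}

Thus $V$ is, on local average, $c_*/I_0$. By Eq.~(\ref{eq:law}), $Kb$ converges as a distribution to $-\frac{c_*}{2}(K/I_0)'$: the local average of the bias is $c_*$ times the bias predicted in Ref.~\cite{PW}. The bias itself does not become negligible in comparison to the standard deviation, as the last statement in Eq.~(\ref{eq:local}) shows.

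The finite set in Theorem~\ref{th:dichotomy} could conceivably become so dense that its discreteness would be immaterial. Our last result rules this out.

\begin{theorem}\label{th:count}
Let $\X=(0,1)$, and let $f$ be positive and continuously differentiable on $[0,1]$. There is a constant $C$, depending only on $f$, such that for all large $K$ and every encoding optimal for estimation, each subinterval of length $C/\sqrt K$ contains a value of the percept, and each subinterval of length $1/\sqrt K$ contains at most $C$ values. In particular, the number of values is of exact order $\sqrt K$.
\end{theorem}

Errors are of order $1/\sqrt K$, so a bounded number of values accounts for nearly all the responses to a given stimulus. The proof rests on a rigidity property. If many values accumulated near one stimulus, analytic continuation would force the score of the encoding to be an affine function of the percept, as it is with Gaussian noise. A conservation law derived from Eq.~(\ref{eq:law}) would then imply $c_*\ge1$. Table~\ref{tab} summarizes the results for estimation.

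\begin{table}[ht]
\caption{\textbf{The exact optimum differs from the power-law solution at leading order.} Estimation task, as $K\to\infty$, with a prior as in Theorem~\ref{th:count}.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
 & Small-noise approximation & Exact optimum\\
\midrule
Values of the percept & a continuum & of order $\sqrt K$ in number\\
Mean squared error & $Z^3/K$ & $c_*Z^3/K$\\
Share of the length spent on $U$ & $Z_U/Z$ & $Z_U/Z$\\
Largest ratio $b^2/V$ on $U$ & tends to 0 & above $0.23$\\
Bias vs.\ variance & $b=-\frac12v'$ & $b=-\frac12(v+b^2)'$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

We have examined the observer who is exactly optimal under the usual constraint on Fisher information. The task determines whether her percepts are discrete or continuous. In estimation the discreteness persists at large capacities, and the optimum improves on the power law by a fixed factor. No category is built into the prior, the loss, or the space of representations.

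Discrete optima are known in other problems. The use of analyticity to prove them goes back to Smith \cite{Smith}, and our proof of Theorem~\ref{th:dichotomy}(a) adapts that idea. They arise under Shannon information costs \cite{Jung}, and in tuning curves optimized for a given model of spiking noise \cite{Nikitin,Shao}. For a fixed regular channel, Abbott and Machta \cite{Abbott} argue that the number of points in the capacity-achieving input grows as the power $4/3$ of the length, so that the discreteness disappears on the scale of the noise. Here the noise is itself chosen, and the exponent is 1. H\'ebert and Woodford \cite{Hebert} and Zhang \cite{Zhang} also optimize over the noise, but with the cost $\int fI$, which penalizes steep transitions and yields smooth response curves.

Bethge et al.\ \cite{Bethge} showed that codes selected for their Fisher information can perform much worse than it suggests. Our results concern the opposite discrepancy, in which an admissible code performs better. The best lower bound in terms of the length that we know of is that of G\'orecki et al.\ \cite{Gorecki}; for the uniform prior it reads $D(K)\ge\frac{2}{\pi e}(\sqrt K+2)^{-2}$, with $2/(\pi e)\simeq0.23$. Section~\ref{sec:const} gives $D(K)\ge c_*(\sqrt K+\pi)^{-2}$ for every $K$, where the constant cannot be improved. Our numerical lower bound on $c_*$ uses a two-point inequality equivalent to that of Nishiyama \cite{Nishiyama}.

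Our results assume that the length is the only limit on the encoding. They do not contradict the expansions of Ref.~\cite{PW}, which apply to sums of many weak signals. If biology imposes that form, or additive Gaussian noise, then the encodings found here may be unavailable; a derivation of the power law thus needs some assumption of this kind in addition to Eq.~(\ref{eq:constraint}). We have not determined the exact value of $c_*$, nor whether the power law for discrimination is asymptotically optimal.

\clearpage
\appendix
\section*{Supplementary Materials}

\section{Codes, channels, and existence of optima}\label{sec:prelim}

The distance $d$ is twice the angle between the square roots of the densities. We use its standard properties: it is a complete metric, bounded by $\pi$; it dominates the total variation distance; it is lower semicontinuous under weak convergence; and it does not increase when one Markov kernel is applied to both distributions. Cutting an encoding into two pieces does not increase the total length, and joining two pieces adds at most $\pi$.

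A \emph{code} is an encoding whose representation is a real number, $Y$. From now on $b$, $v$ and $V$ refer to $Y$, and we write $R=\int Vf$ and $R_U=\int_UVf$. Replacing a representation by its Bayesian mean preserves the performance in both tasks, and does not increase the length. It therefore suffices to study codes. The estimation problem is to minimize $R$ over codes, and any minimizer satisfies $Y=\E[X|Y]$.

A code of finite length, $L$, has one-sided limits everywhere and at most countably many jumps. We take it to be left-continuous, which does not increase its length. Its distributions are dominated by one probability measure, $\nu$. Let the \emph{transducer} $\mu(x)$ be the length accumulated up to $x$. Filling each jump with an arc of a great circle, we obtain a curve $\psi$ of nonnegative unit vectors of $L^2(\nu)$, defined on $[0,L]$, such that
\begin{equation}
P_x=\psi(\mu(x))^2\,\nu\qquad\text{and}\qquad4\|\psi'(s)\|^2=1\ \text{ for almost every }s .
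\end{equation}
The function $\mu$ is nondecreasing and left-continuous. The support of $S=\mu(X)$ is the closure of its range. It contains $0$ and $L$, and its complement in $[0,L]$ consists of \emph{gaps} of length at most $\pi$.

More generally, a \emph{channel} is a family of distributions on the line, indexed by $s\in[0,L]$, whose root densities form an $H^1$ curve $\psi$. Its Fisher information is $4\|\psi'\|^2$, and we denote the integral of this quantity by $J$. Like the Fisher information, $J$ is convex under mixtures. Composed with $\mu$, a channel yields a code of length at most
\begin{equation}\label{eq:CS}
\sqrt{LJ}\le(L+J)/2 .
\end{equation}

Consider a sequence of codes with bounded lengths and bounded $\E Y^2$. We apply Helly's theorem to the transducers, and the Arzel\`a--Ascoli theorem to the channels, extended by constants to a common interval and viewed as distributions on $[-\infty,\infty]$. Along a subsequence, $P_x$ then converges weakly for every $x$. The moment bound excludes mass at infinity for almost every $x$, hence for every $x$ in the left-continuous version of the limit. Both $R$ and $\Len$ are lower semicontinuous along this subsequence. Thus the estimation problem has a solution, and so does the problem of minimizing $R+\lambda\Len$ for any \emph{price} $\lambda>0$. For discrimination, take a maximizing sequence with $Y=\E[X|Y]$. By uniform integrability, this identity and the expected reward both pass to the limit. This proves existence in Theorem~\ref{th:dichotomy}.

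\section{The percept has no atom in the discrimination task}

Take an optimal code, with $Y=\E[X|Y]$, and suppose that $Y=y_0$ with probability $q>0$. Given a function $g$ with $|g|\le1$, we can \emph{tag} the value $y_0$ with a random sign of mean $\eps g(x)$. When both stimuli yield $y_0$, the observer picks the one with the larger tag, and tosses a coin if the tags agree. She then picks $x_0$ with probability $\frac12+\frac\eps4(g(x_0)-g(x_1))$, so her expected reward increases by
\begin{equation}\label{eq:gain}
\tfrac12\,\eps q^2\operatorname{Cov}\big(X,g(X)\,\big|\,Y=y_0\big).
\end{equation}
On the other hand, changing each $P_x$ by at most $\delta$ in total variation changes the reward of a fixed decision rule by $O(\delta)$. We show that the length needed for the tag can be recovered at a cost $O(\eps^2)$.

Suppose first that $S$ is not constant given $Y=y_0$, and take $g=\mu/L$. The covariance is positive because $\mu$ is nondecreasing. The tag raises the Fisher information of the channel by at most $\eps^2/(L^2(1-\eps^2))$. Replacing the representation by a fixed new symbol with probability $\delta$ multiplies the Fisher information by $1-\delta$. Some $\delta=O(\eps^2)$ thus restores the constraint, and for small $\eps$ the reward has increased.

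Suppose now that $S$ is constant given $Y=y_0$. The corresponding level set of $\mu$ is an interval $U$ of positive length. On $U$ the code equals one distribution $P$, with $p=P(\{y_0\})>0$, and $P_x(\{y_0\})=0$ for almost every $x\notin U$. Take $g(x)=\operatorname{sign}(x-\bar x)$, with $\bar x$ inside $U$. The covariance is again positive. The tag acts as a fixed Markov kernel on each side of $\bar x$, so it only adds a jump of size at most $2\arcsin\eps$. If $U=\X$, the original length is zero and this is affordable.

Otherwise, before tagging, replace $P_x$ outside $U$ by $(1-a^2)P_x+a^2\delta_{y_0}$. This does not lengthen the pieces outside $U$. At an endpoint of $U$ lying in $\X$, the limit $P'$ of the original code from outside gives no mass to $y_0$. The affinity $A=\int\sqrt{\D P\D P'}$ therefore becomes $A\sqrt{1-a^2}+a\sqrt p$, and for small $a$ the jump shrinks by at least $a\sqrt p$. Taking $a=3\eps/\sqrt p$ pays for the tag, at a cost $O(\eps^2)$ in reward. In each case Eq.~(\ref{eq:gain}) contradicts optimality, which proves Theorem~\ref{th:dichotomy}(b).

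\section{Optimal codes in the estimation task}\label{sec:est}

Take an optimal code, of length $L$. If $L=0$, then $Y=\E X$ and Theorems~\ref{th:dichotomy}(a) and~\ref{th:law} are immediate. We assume that $L>0$.

\subsection{First-order conditions}

Hold $\mu$ fixed. By Eq.~(\ref{eq:CS}), the channel minimizes the linear functional $R$ under the convex constraint $J\le L$. Constant channels have $J=0$, so there is a multiplier $t\ge0$ such that the channel minimizes $R+tJ$ among all channels.

For $\varphi\in H^1[0,L]$ and $y\in\mathbb R$, modify the channel so that it outputs $y$ with probability $\eps\varphi^2(s)$, and otherwise behaves as before. Its Fisher information is then at most $1-\eps\varphi^2+4\eps\varphi'^2/(1-\eps\varphi^2)$. Letting $\eps\downarrow0$, we obtain
\begin{equation}\label{eq:Q}
Q_y(\varphi):=\int\big[(y-x)^2-V(x)\big]\,|\varphi(\mu(x))|^2f(x)\D x+t\int_0^L\big(4|\varphi'|^2-|\varphi|^2\big)\D s\ \ge\ 0 .
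\end{equation}

If $t=0$, this says that almost surely $\E[(y-X)^2|S]\ge\E[(Y-X)^2|S]$ for all $y$. Since $X$ and $Y$ are independent given $S$, it follows that $Y=\E[X|S]$, and each $P_x$ is a point mass. Distinct point masses are at distance $\pi$, so their number $N$ satisfies $\pi(N-1)\le L$.

Now let $t>0$. For $\nu$-almost every $y$, the function $\varphi_y(s)=\psi(s)(y)$ has a version in $H^1$, and
\[
\int Q_y(\varphi_y)\D\nu(y)=(R-R)+t(J-L)=0 .
\]
Hence $Q_y(\varphi_y)=0$ for $\nu$-almost every $y$. We call a nonzero $\varphi$ with $Q_y(\varphi)=0$ a \emph{null function} at $y$. By Eq.~(\ref{eq:Q}), the null functions are exactly the nonzero solutions of
\begin{equation}\label{eq:ode}
4t\Big(\varphi''+\frac14\varphi\Big)=\varphi\,\rho_y
\end{equation}
with $\varphi'(0-)=\varphi'(L+)=0$. Here $\rho_y$ is the image under $\mu$ of the finite measure $[(y-x)^2-V(x)]f(x)\D x$; the function $\varphi$ is continuous, and $\varphi'$ has bounded variation, with jumps at the atoms of $\rho_y$.

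By Picard iteration, initial-value problems for Eq.~(\ref{eq:ode}) have unique solutions, which are entire functions of $y$. The matrix that carries $(\varphi,\varphi')$ across an interval has determinant 1. Its norm is bounded in terms of the length of the interval and the total variation of $\rho_y/t$ on it. A nonnegative null function is strictly positive: at a zero, $\varphi'$ would have no jump and would vanish, so that $\varphi\equiv0$.

\subsection{The percept takes finitely many values}

We claim that there is no null function when $|y|$ is large. Otherwise, take null functions $\varphi_n$ at $y_n$, with $|y_n|\to\infty$ and $\max|\varphi_n|=1$. Then
\[
4t\int\varphi_n'^2+\int(y_n-x)^2\varphi_n^2(\mu(x))f(x)\D x\le R+tL .
\]
A subsequence converges uniformly, and weakly in $H^1$, to some $\varphi\ne0$. By Fatou's lemma, $\varphi$ vanishes on the support of $S$. Thus $\int V\varphi_n^2(\mu)f\to0$, and $Q_{y_n}(\varphi_n)=0$ gives $\int(4\varphi'^2-\varphi^2)\le0$. But the gaps have length at most $\pi$, so Wirtinger's inequality gives $\int\varphi'^2\ge\int\varphi^2>0$. This proves the claim.

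Let $F(y)$ be the value of $\varphi'(L+)$ for the solution with $\varphi(0)=1$ and $\varphi'(0-)=0$. The real zeros of this entire function are the points that have a null function. They form a bounded set, hence a finite one. Thus $Y$ takes finitely many values, $y_1<\dots<y_N$, which proves Theorem~\ref{th:dichotomy}(a). We henceforth write $\psi=(\varphi_1,\dots,\varphi_N)$, where $\varphi_k^2(s)$ is the probability of $y_k$. Since $L>0$, we have $N\ge2$. When $t>0$, every $\varphi_k$ is strictly positive, and so $v>0$.

\subsection{The exact law}

We show that
\begin{equation}\label{eq:envelope}
V(x)=\min_{x'}\int(y-x)^2\D P_{x'}(y)\qquad\text{for every }x .
\end{equation}
If $t=0$, the code that maps each stimulus to the nearest $y_k$ has length at most $\pi(N-1)\le L$. Optimality then gives Eq.~(\ref{eq:envelope}) almost everywhere, and left-continuity gives it everywhere.

If $t>0$, Eq.~(\ref{eq:ode}) implies that, for $j<k$,
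\[
4t(\varphi_k'\varphi_j-\varphi_j'\varphi_k)(s+)=(y_k-y_j)\int_{\{\mu(x)\le s\}}(y_j+y_k-2x)\,(\varphi_j\varphi_k)(\mu(x))f(x)\D x .
\]
The integral over all stimuli vanishes, by the boundary condition at $L$, and the integrand changes sign once, from positive to negative. The right-hand side is thus positive for $0<s<L$. Each ratio $\varphi_k/\varphi_j$ is therefore strictly increasing, and so is the mean $m(s)=\sum y_k\varphi_k^2(s)$. Let $\mu^*(x)$ be the smallest minimizer over $s$ of $\sum(y_k-x)^2\varphi_k^2(s)$. The only term that involves both variables is $-2xm(s)$, so $\mu^*$ is nondecreasing. The code with transducer $\mu^*$ thus has length at most $L$, and Eq.~(\ref{eq:envelope}) follows as before.

By Eq.~(\ref{eq:envelope}), $\sqrt V$ is a minimum of 1-Lipschitz functions, and is 1-Lipschitz. Comparing the equation at two stimuli shows that $x+b(x)$ is nondecreasing. Finally, the function $z\mapsto\int(y-z)^2\D P_x$ touches $V$ from above at $z=x$. Hence $V'(x)=-2b(x)$ wherever $V$ is differentiable, which proves Theorem~\ref{th:law}.

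We note that smooth encodings come arbitrarily close to $D(K)$. It suffices to approximate $\psi$ in $H^1$ by smooth positive curves of unit vectors, and $\mu$ almost everywhere by smooth nondecreasing maps into $[0,L]$. An erasure of small probability then restores the constraint.

\section{The universal constant}\label{sec:const}

\subsection{Definition and upper bound}

Let $G(T)$ be the minimum of $\int_0^TV+\Len$ over codes on $(0,T)$. By cutting and joining, $G(T)+G(T')\le G(T+T')\le G(T)+G(T')+\pi$. Also $0\le G(T)\le T^3/12$. By Fekete's lemma, there is a constant $\kappa_*$ such that $\kappa_*T-\pi\le G(T)\le\kappa_*T$. We define $c_*$ by
\begin{equation}
\kappa_*=3(c_*/4)^{1/3}.
\end{equation}
A change of units shows that, for a bounded interval $U$ and constants $w,\lambda>0$,
\begin{equation}\label{eq:scaled}
\kappa_*w^{1/3}\lambda^{2/3}|U|-\pi\lambda\ \le\ \min\Big(w\int_UV+\lambda\Len_U\Big)\ \le\ \kappa_*w^{1/3}\lambda^{2/3}|U| .
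\end{equation}
For the uniform prior on $(0,1)$, optimizing over $\lambda$ gives $D(K)\ge c_*(\sqrt K+\pi)^{-2}$.

Divide the line into cells of width $\Delta$. Let $Y$ be the center of the cell containing $x$ with probability $1-2\eps$, and the center of each adjacent cell with probability $\eps$. The average error is $\Delta^2(\frac1{12}+2\eps)$, and each jump has size $2\theta$, where $\cos\theta=2\sqrt{\eps(1-2\eps)}$. Optimizing over $\Delta$ yields $c_*\le4\theta^2(\frac1{12}+2\eps)$. With $\eps=0.004$ we have $\theta<1.4445$, and thus $c_*<0.7624$.

\subsection{A lower bound on the length}

Take an optimal code with $L>0$ and $t>0$, and points $x_1<\dots<x_n$ in a bounded interval $U$. By Eq.~(\ref{eq:envelope}), $P_{x_j}$ and $P_{x_{j+1}}$ have the same squared error at some stimulus $z_j\in[x_j,x_{j+1}]$. Consider the \emph{step code} that uses $P_{x_j}$ between $z_{j-1}$ and $z_j$, where $z_0$ and $z_n$ are the ends of $U$. Its length is at most $\Len_U$. Its root mean squared error, $\eta(x)$, is continuous. We write its bias as $\eta\cos\vartheta$ and its standard deviation as $\sigma=\eta\sin\vartheta$, with $0<\vartheta<\pi$.

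Within a step, $\sigma$ is constant and the bias has slope $-1$, so that $\vartheta'=\sigma/\eta^2$. At a boundary $z$, let $\psi_-$ and $\psi_+$ be the root densities on the two sides, at distance $d$, and let $A$ be multiplication by $(y-z)/\eta(z)$. The vectors $A\psi_\pm$ have unit norm, and the angle between $\psi_\pm$ and $A\psi_\pm$ is $\vartheta(z\pm)$. Since $A$ is symmetric, the angle between $A\psi_-$ and $\psi_+$ equals the angle between $\psi_-$ and $A\psi_+$. By the triangle inequality, this common angle is within $d/2$ of both $\vartheta(z-)$ and $\vartheta(z+)$. Thus $\vartheta$ jumps by at most $d$. Its net change over $U$ is less than $\pi$, and therefore
\begin{equation}\label{eq:step}
\Len_U+\pi\ge\int_U\frac{\sigma}{\eta^2}\D x .
\end{equation}
As the points $x_j$ become dense, $\eta^2\to V$ uniformly and $\sigma^2\to v$ almost everywhere. By Fatou's lemma,
\begin{equation}\label{eq:length}
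\Len_U+\pi\ge\int_U\frac{\sqrt v}{V}\D x .
\end{equation}

\subsection{Lower bound on the constant}

Let
\[
c_0=\inf_{0<\theta<\pi/2}\theta^2\Big(\frac13+\cot^2\theta\Big)\le1\qquad\text{and}\qquad\kappa_0=3(c_0/4)^{1/3}.
\]
For large $T$, a code that attains $G(T)$ has positive length. It is optimal among the codes of no greater length, and by Eq.~(\ref{eq:CS}) we can take $t=1/2$. We show that its step codes on $(0,T)$ satisfy
\begin{equation}\label{eq:calib}
\int_0^T\Big(\eta^2+\frac{\sigma}{\eta^2}-\kappa_0\Big)\D x\ge0 .
\end{equation}
With Eq.~(\ref{eq:step}), this gives $G(T)\ge\kappa_0T-\pi$, and hence $c_*\ge c_0$.

The bias of a step code is positive near 0 and negative near $T$, because the values $y_k$ are posterior means. It decreases within steps, and jumps only upwards. Thus $(0,T)$ splits into finitely many maximal intervals on which $\eta$ is strictly monotone, and on each of them the bias vanishes at the end where $\eta$ is smallest. Consider one such interval, and let $\sigma_0$ be the common value of $\eta$ and $\sigma$ at that end. Moving away from it, each jump reduces the absolute value of the bias while preserving $\eta$. Hence $\sigma\ge\sigma_0$ on the interval.

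Since $|\eta'|=\sqrt{\eta^2-\sigma^2}/\eta$, the interval contributes $\int_{\sigma_0}^{\eta_1}h(\eta,\sigma)\D\eta$ to Eq.~(\ref{eq:calib}), where $\eta_1$ is the largest value of $\eta$ on it, and
\[
h(\eta,\sigma)=\frac{\eta(\eta^2-\kappa_0)+\sigma/\eta}{\sqrt{\eta^2-\sigma^2}},\qquad
\frac{\partial h}{\partial\sigma}=\frac{\eta\,[1+\sigma(\eta^2-\kappa_0)]}{(\eta^2-\sigma^2)^{3/2}} .
\]
This derivative is nonnegative, because $1+\sigma\eta^2\ge1+\sigma^3\ge3\cdot4^{-1/3}\sigma\ge\kappa_0\sigma$. We may therefore replace $\sigma$ by $\sigma_0$ to obtain a lower bound. Writing $a=\sqrt{\eta_1^2-\sigma_0^2}=\sigma_0\tan\theta$, the contribution is at least
\[
\int_0^a\Big(z^2+\sigma_0^2+\frac{\sigma_0}{z^2+\sigma_0^2}-\kappa_0\Big)\D z
=a^3\Big(\frac13+\cot^2\theta\Big)+\frac\theta2+\frac\theta2-\kappa_0a .
\]
This is nonnegative by the inequality of arithmetic and geometric means, which proves Eq.~(\ref{eq:calib}).

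The Taylor coefficients of $\theta^2/\sin^2\theta$ are nonnegative, so with $z=\theta^2$,
\[
\theta^2\Big(\frac13+\cot^2\theta\Big)\ge1-\frac z3+\frac{z^2}{15}+\frac{2z^3}{189}+\frac{z^4}{675}+\frac{2z^5}{10395}.
\]
This polynomial is convex for $z\ge0$. At $z=1.62$ its value exceeds $0.6922$, and its slope lies between $-0.0023$ and $0$. Since $z<2.47$, the tangent line gives $c_0>0.69$.

\subsection{General priors}

Let $f$ be as in Theorem~\ref{th:constant}; then $Z$ is finite by H\"older's inequality. Applying Eq.~(\ref{eq:scaled}) to lower Riemann sums shows that, for any interval $U\subset\X$ and uniformly over codes,
\begin{equation}\label{eq:liminf}
R_U+\lambda\Len_U\ge(\kappa_*Z_U-o(1))\,\lambda^{2/3}\qquad\text{as }\lambda\to0 .
\end{equation}
For $U=\X$ this bound is attained. On a compact subinterval, we use upper Riemann sums and join the pieces at a cost $O(\lambda)$. On each of the two remaining intervals, $U'$, we use Zador's theorem \cite[Theorem~6.2]{Graf}: under our moment assumption, the least error $R_{U'}$ of a deterministic quantizer with $n$ levels is asymptotic to $Z_{U'}^3/(12n^2)$. Such a quantizer has length at most $\pi n$. With $n\sim Z_{U'}\lambda^{-1/3}$, its cost is at most $(\frac1{12}+\pi+o(1))Z_{U'}\lambda^{2/3}$, and $Z_{U'}$ can be made arbitrarily small.

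Consider any family of codes with $R+\lambda\Len\le(\kappa_*Z+o(1))\lambda^{2/3}$. Equation~(\ref{eq:liminf}) applies to $U$ and to the intervals on either side of it, so it is an asymptotic equality on $U$. Applying it also at the price $a\lambda$, we find that $(a-1)\lambda^{1/3}\Len_U\ge\kappa_*Z_U(a^{2/3}-1)-o(1)$. Letting $a\to1$ from both sides yields
\begin{equation}\label{eq:split}
\lambda^{1/3}\Len_U\to\tfrac23\kappa_*Z_U\qquad\text{and}\qquad\lambda^{-2/3}R_U\to\tfrac13\kappa_*Z_U .
\end{equation}

Now set $\lambda=2c_*Z^3K^{-3/2}$, so that $\frac23\kappa_*Z\lambda^{-1/3}=\sqrt K$ and $\frac13\kappa_*Z\lambda^{2/3}=c_*Z^3/K$. For any $\delta>0$, Eq.~(\ref{eq:split}) shows that the minimizers at the price $(1+\delta)\lambda$ satisfy Eq.~(\ref{eq:constraint}) when $K$ is large. Hence $D(K)\le(c_*Z^3+o(1))/K$. The optimal codes at capacity $K$ thus form a family to which Eq.~(\ref{eq:split}) applies. This gives all the limits in Theorem~\ref{th:constant}.

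It remains to bound $\beta=\operatorname{ess\,sup}_Ub^2/V$. If $t=0$, then $v=0$ and $\beta=1$. If $t>0$, Eq.~(\ref{eq:length}) and H\"older's inequality give
\[
\Len_U+\pi\ge\sqrt{1-\beta}\int_UV^{-1/2}\ge\sqrt{1-\beta}\;Z_U^{3/2}R_U^{-1/2}.
\]
Since $R_U(\Len_U+\pi)^2\to c_*Z_U^3$, the proof of Theorem~\ref{th:constant} is complete.

\section{The number of values of the percept}

In this section $f$ is as in Theorem~\ref{th:count}, and limits are taken as $K\to\infty$. The constants $C$ depend only on $f$, and the constants $C_M$ also on $M$.

\subsection{Local bounds}

We first compare the constraint with a price. The lengths of the minimizers of $R+\lambda\Len$ tend to infinity as $\lambda\to0$, and to zero as $\lambda\to\infty$. Let $\lambda$ now be the infimum of the prices at which some minimizer has length at most $\sqrt K$. Take limits of minimizers from both sides of this price. The minimal cost is continuous in the price, and $R$ and $\Len$ are lower semicontinuous, so the limits are minimizers and the lengths converge. We obtain two minimizers at the price $\lambda$, with lengths $L_1\le\sqrt K\le L_2$ and transducers $\mu_1$ and $\mu_2$.

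Splice them, using the second to the left of a point $z$ and the first to its right. This code and the complementary one together cost at most twice the minimum plus $2\pi\lambda$, so each is within $2\pi\lambda$ of the minimum. The length of the splice is within $\pi$ of $\mu_2(z)+L_1-\mu_1(z)$, which runs from $L_1$ to $L_2$ with jumps of at most $\pi$. Hence either the first minimizer or some splice has a length in $[\sqrt K-4\pi,\sqrt K]$. Comparing with it, we see that every optimal code at capacity $K$ is within $6\pi\lambda$ of the minimum of $R+\lambda\Len$. As $\lambda\sqrt K\le\operatorname{Var}X$, the price tends to zero, and Eq.~(\ref{eq:split}) applies.

From here on we measure stimuli and percepts in units of $\lambda^{1/3}$. The stimulus space is $(0,T)$, with $T=\lambda^{-1/3}$, and $w(x)=f(x/T)$ replaces $f$ in $R$, $Q_y$ and $\rho_y$. By Eq.~(\ref{eq:split}), applied to our code and to the two minimizers, $T$ and $L$ are both of order $\sqrt K$. The quantity $R+\Len$ is within $6\pi$ of its minimum.

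Replacing the code on a unit interval $U$ by a point mass at its center shows that $R_U+\Len_U\le C$. Since $\sqrt V$ is 1-Lipschitz, $V$ is bounded. Moreover, writing $x'-x=(y-x)-(y-x')$ and using the Cauchy--Schwarz inequality, we have $|x'-x|\int\sqrt{\D P_x\D P_{x'}}\le\sqrt{V(x)}+\sqrt{V(x')}$. Stimuli separated by a large enough constant are thus at distance $d\ge1$. Altogether, for $x<x'$,
\begin{equation}\label{eq:apriori}
V\le C\qquad\text{and}\qquad\frac{x'-x}{C}-C\le\mu(x')-\mu(x)\le C(1+x'-x).
\end{equation}
In particular, each stimulus is within a bounded distance of some $y_k$, which is the first assertion of Theorem~\ref{th:count}. It remains to bound the number of values $y_k$ in a unit interval.

\subsection{The multiplier}

We show that $t\to1/2$. Extend $\psi$ by constants outside $[0,L]$, and set
\[
\chi(s)=\int_{-2\pi}^{2\pi}|\sin(h/2)|\,\psi(s+h)\D h\qquad\text{and}\qquad\psi_\eps=\frac{\psi+\eps\chi}{\|\psi+\eps\chi\|}.
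\]
Both $\chi$ and $\chi'$ are bounded, and $\chi''+\chi/4=\psi(s)+\frac12\psi(s-2\pi)+\frac12\psi(s+2\pi)$. Hence $J_\eps:=4\int\|\psi_\eps'\|^2=L+\eps\dot J+O(\eps^2L)$, where, as $\psi$ is nonnegative,
\[
\dot J=8\int_0^L\Big(\chi'\cdot\psi'-\frac14\chi\cdot\psi\Big)=-8\int_0^L\Big(\chi''+\frac14\chi\Big)\cdot\psi+O(1)\le-8L+O(1).
\]
In a gap, $\psi$ is a combination of its two end values with coefficients in $[0,1]$. Equation~(\ref{eq:apriori}) therefore gives $\sum_k(y_k-x)^2\chi_k^2(\mu(x))\le C$, and the channel whose probabilities are the squared entries of $\psi_\eps$ has error $R_\eps=R+\eps\dot R+O(\eps^2L)$. The integral of its Fisher information is at most $J_\eps$.

Since our channel minimizes $R+tJ$, we have $\dot R=-t\dot J$. By Eq.~(\ref{eq:CS}), we also have $R_\eps+(L+J_\eps)/2\ge R+L-6\pi$. Thus $\eps(\frac12-t)\dot J+C\eps^2L\ge-6\pi$, and the choices $\eps=\pm L^{-1/2}$ give $|t-\frac12|\le CL^{-1/2}$.

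\subsection{A conservation law}

Let $B(x)=\int_0^xbw$, and $H=wV+2B$. By Theorem~\ref{th:law}, $H'=w'V$. By Eq.~(\ref{eq:split}), the bounded functions $z\mapsto V(Tz)$ converge weakly to $\frac13\kappa_*f^{-2/3}$ on $(0,1)$. It follows that $H(Tz)-H(0)\to\kappa_*(f^{1/3}(z)-f^{1/3}(0))$, uniformly in $z$. Since $Y=\E[X|Y]$, we have $B(T)=0$ and $\int B=-\int xbw=R$. The average of $H$ is therefore $3R/T$, which tends to $\kappa_*Z$. This determines the limit of $H(0)$, and we obtain
\begin{equation}\label{eq:noether}
\sup_x\big|w(x)V(x)+2B(x)-3\,(c_*w(x)/4)^{1/3}\big|\to0 .
\end{equation}

\subsection{Analytic continuation of the score}

For complex $y$, let $\varphi^-$ and $\varphi^+$ solve Eq.~(\ref{eq:ode}) with $(\varphi,\varphi')=(1,0)$ at $0-$ and at $L+$, respectively. For $0<s<L$, define
\[
u^\pm(s,y)=\frac{(\varphi^\pm)'(s+)}{\varphi^\pm(s)}\qquad\text{and}\qquad\xi(s)=\sup\{x:\mu(x)\le s\}.
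\]
At $y=y_k$ both solutions are proportional to $\varphi_k$, and $2u^\pm$ is the score of the channel. Let $Q^-_y$ and $Q^+_y$ be the parts of $Q_y$ carried by $[0,s]$ and by $(s,L]$. Integration by parts gives
\begin{equation}\label{eq:parts}
Q_y^\pm(\varphi^\pm)=\mp4t\,(\varphi^\pm)'(s+)\,\overline{\varphi^\pm(s)} .
\end{equation}

For real $y$, the solutions $\varphi^\pm$ are positive. Indeed, if $\varphi^+(s_1)=0$, then $|\varphi^+|\mathbf 1_{[s_1,L]}$ would be a nonnegative null function with a zero; the same holds for $\varphi^-$. Next, $Q_y^\pm$ is nonnegative on functions that vanish at $s$, so its minimum over functions equal to 1 at $s$ is reached at $\varphi^\pm/\varphi^\pm(s)$, and equals $\mp4tu^\pm$. These two minima have a nonnegative sum, by Eq.~(\ref{eq:Q}). Each is bounded above by testing with $(1-|\cdot-s|)_+$ and using Eq.~(\ref{eq:apriori}). Hence
\begin{equation}\label{eq:real}
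|u^\pm(s,y)|\le C_M\qquad\text{for real $y$ with }|y-\xi(s)|\le M .
\end{equation}

For complex $y$, the imaginary part of Eq.~(\ref{eq:parts}) is
\begin{equation}\label{eq:imag}
2t\,\im\big[(\varphi^\pm)'(s+)\overline{\varphi^\pm(s)}\big]=\pm\im y\int_{\{\pm(x-\xi(s))>0\}}(x-\re y)\,|\varphi^\pm(\mu(x))|^2w(x)\D x .
\end{equation}
Thus $u^+$ is holomorphic on the half-plane $\re y<\xi(s)$, and $u^-$ on the half-plane $\re y>\xi(s)$. On these half-planes, $\im u^\pm$ has strictly the sign of $\im y$.

\subsection{Many values force an affine score}

Suppose that, along a sequence of optimal codes with $K\to\infty$, the number of values $y_k$ in some unit interval tends to infinity. We pass freely to subsequences. Assume first that the distance from this interval to the ends of $(0,T)$ tends to infinity. Let $s_0$ be the value of $\mu$ at a point of the interval, and let $x_0=\xi(s_0)$. Then $\mu(x_0)=s_0$, and $x_0$ is at a bounded distance from the interval. We translate stimuli and percepts so that $x_0=0$.

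Fix a large $M$. By Eq.~(\ref{eq:apriori}), there are points $s_\pm$ within $C_M$ of $s_0$ such that $M<\pm\xi(s_\pm)\le C_M$. The functions $u^\pm(s_\pm,\cdot)$ are holomorphic on the disc $|y|<M$. They take real values only on its real diameter, where Eq.~(\ref{eq:real}) bounds them. They thus omit a fixed half-line and are bounded at the origin, so by Montel's theorem they are locally uniformly bounded.

Carry the vectors $(1,u^\pm(s_\pm,y))$ to $s_0+$ by Eq.~(\ref{eq:ode}). The transfer matrices are bounded and have determinant 1. The two resulting vectors therefore converge, along a subsequence, to holomorphic vectors that vanish nowhere on the disc. Their determinant vanishes at each $y_k$, so by Hurwitz's theorem its limit is identically zero. Consequently $u^+(s_0,\cdot)$ and $u^-(s_0,\cdot)$ converge to the same meromorphic function $u$, locally uniformly away from its poles. By a diagonal argument, $u$ is defined on the whole plane.

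By Eq.~(\ref{eq:real}), $u$ has no real pole. By Eq.~(\ref{eq:imag}), $\im u\,\im y\ge0$ both for $\re y<0$ and for $\re y>0$, hence everywhere. This excludes the other poles, since near a pole $\im u$ takes both signs. An entire function with $\im u\,\im y\ge0$ is affine, because the measure in its Nevanlinna representation vanishes. Thus $u(y)=\alpha y+\alpha_0$, with $\alpha\ge0$.

\subsection{An affine score contradicts the conservation law}

Write $p_k=\varphi_k^2(s_0)$ and $u_k=u^+(s_0,y_k)$. Since $\|\psi\|=1$ and $\|\psi'(s_0+)\|=1/2$,
\begin{equation}\label{eq:score}
\sum_kp_ku_k=0\qquad\text{and}\qquad4\sum_kp_ku_k^2=1 .
\end{equation}
We check that the tails of these sums are uniformly small. If $|y_k|>M$, with $M$ large, then $\rho_{y_k}\ge0$ on $[s_0-5,s_0+5]$. Variation of constants in Eq.~(\ref{eq:ode}) gives
\[
\varphi_k(s_0\pm h)\ge\varphi_k(s_0)\cos(h/2)\pm2\varphi_k'(s_0+)\sin(h/2)\qquad\text{for }0<h\le5 .
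\]
As the gaps have length at most $\pi$, there are $h_\pm\in[1,5]$ such that the points $s_0\pm h_\pm$ are in the range of $\mu$. Then $|\varphi_k'(s_0+)|\le C[\varphi_k(s_0)+\varphi_k(s_0+h_+)+\varphi_k(s_0-h_-)]$. By Chebyshev's inequality and Eq.~(\ref{eq:apriori}), $\sum_{|y_k|>M}p_ku_k^2\le C/M^2$.

Along a subsequence, $P_{x_0}$ converges weakly to a distribution $P$, and $w(x_0)$ tends to some $w_0>0$. Equation~(\ref{eq:score}) passes to the limit, and gives $4\alpha^2\operatorname{Var}(P)=1$. Hence $\alpha>0$ and $\liminf V(x_0)\ge1/(4\alpha^2)$.

Dividing Eq.~(\ref{eq:imag}) by $\im y$ and letting $y\to y_k$, we find
\[
2t\,p_k\,\partial_yu^+(s_0,y_k)=\int_{x>x_0}(x-y_k)\,\varphi_k^2(\mu(x))w(x)\D x .
\]
Each of these terms is nonnegative, because $y_k$ is a posterior mean, and their sum is $-\int_{x>x_0}bw=B(x_0)$. As $2t\to1$, and $\partial_yu^+\to\alpha$ locally uniformly, it follows that $\liminf B(x_0)\ge\alpha$. Equation~(\ref{eq:noether}) now yields
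\[
3\Big(\frac{c_*w_0}{4}\Big)^{1/3}\ge\frac{w_0}{4\alpha^2}+2\alpha\ge3\Big(\frac{w_0}{4}\Big)^{1/3},
\]
which contradicts $c_*<1$.

There remains the case in which the unit interval stays at a bounded distance from an end of $(0,T)$; by symmetry, let this end be 0. Carry the vector $(1,u^+(s_+,y))$ to $0-$. Its second component vanishes at each $y_k$. The same use of Montel's and Hurwitz's theorems shows that $(\varphi^+)'(0-)/\varphi^+(0)\to0$ for every $y$. Take $y=-1$, and $\varphi=\varphi^+/\varphi^+(0)$. Then
\[
-4t\,\varphi'(0-)=Q_{-1}(\varphi)=Q_0(\varphi)+\int_0^T(1+2x)\,\varphi^2(\mu(x))w(x)\D x\ge\int_0^1\varphi^2(\mu(x))w(x)\D x .
\]
The last integral is bounded away from zero, because $\mu(1)\le C$ and, by Eq.~(\ref{eq:real}), $|\varphi'/\varphi|\le C$ on $(0,\mu(1))$. This contradiction completes the proof of Theorem~\ref{th:count}.

\end{document}
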